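# Large tolerance analysis of the robust Kalman filters with τ near one: cycles whose period is the observability index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\tau$-divergence robust Kalman filters when the model uncertainty is large. The nominal model is reachable and observable, with observability index $\nu$. We show that, for any fixed initial condition, the error covariance approaches a cycle of minimal period $\nu$, provided that the tolerance is large enough and $\tau$ is close enough to one. For $\tau=1$, $\nu\ge2$ and large tolerance, the steady state is unique and unstable, and almost no trajectory converges. The risk sensitive filter with $\tau=1$ has the same steady states and the opposite behavior. It is bounded for every value of the risk sensitivity parameter, and it converges globally for all sufficiently large values.

## 1. Introduction

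The robust Kalman filter of Levy and Nikoukhah [9] is optimal, at each step, for the least favorable model in a Kullback-Leibler ball. The radius $c$ of the ball is called the tolerance. Zorzi [17] extended the construction to a family of divergences indexed by $\tau\in[0,1]$. Each filter inflates its error covariance by an amount governed by a Lagrange multiplier $\theta_k$, which is recomputed from $c$ at every step. Replacing $\theta_k$ by a constant $\theta$ gives the $\tau$-risk sensitive filter.

The convergence theory of these filters builds on the contraction property of the Riccati mapping [2], [6]. Sufficient conditions were given in [10] for the classical risk sensitive filter, in [19] for the robust filter with $\tau=0$, and in [18] for the whole family. Later papers treat the least favorable model [20] and singular covariances [16], [21]. All these conditions are upper bounds on $c$ or on $\theta$. For the classical risk sensitive filter such a bound is unavoidable, because the recursion ceases to be defined when $\theta$ is large [14].

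It is observed in [17] and in [18, Section 6] that this obstruction disappears at $\tau=1$, where the inflated covariance is $P\exp(\theta P)$. This leads to a question which, to our knowledge, has not been considered: *what do the filters with $\tau=1$ do at the other end of the parameter range?* Constrained and penalized formulations of robustness are usually regarded as interchangeable [4], and here they have the same steady states. One might therefore expect a single answer for both filters.

We find two different answers, each valid for every reachable and observable model satisfying the normalization of Section 2.

1. For $c$ large and $\tau$ equal or close to one, the robust filter has an attracting cycle whose minimal period is the observability index $\nu$. Its basin contains any prescribed compact set of initial covariances, with thresholds depending on that set (Theorem 3.1). In the limit, the filter discards all its information every $\nu$ steps and starts again (Corollary 3.1).
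2. The risk sensitive filter with $\tau=1$ is bounded and exponentially stable for every $\theta>0$ (Proposition 4.1). It converges from every initial condition when $\theta$ lies *above* an explicit threshold (Theorem 4.1).
3. For $\tau=1$, $\nu\ge2$ and all large $c$, the robust filter has exactly one steady state. It is unstable, and the initial conditions from which the covariance converges form a null set (Theorem 5.1).

The thresholds depend on the model, and those on $c$ can be very large. Limited memory and resetting are familiar as deliberate modifications of an estimator [5], [8]. Here they are produced by a time-invariant minimax design.

The closest earlier work is [18]. We borrow its lower bound on the covariance and its use of a composition of several steps, which goes back to [10], but we do not use its convergence theorems. The metrics of [2], [6] place singular matrices at infinite distance, whereas our analysis takes place next to singular information matrices. We therefore work on the closed cone, with the Frobenius norm.

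The paper is organized as follows. Section 2 extends the Riccati mapping to the closed cone. Section 3 constructs the cycle, Section 4 treats the risk sensitive filter, and Section 5 proves the instability of the robust steady state. Section 6 contains examples and Section 7 concludes.

*Notation.* $\mathcal Q_+^n$ is the cone of positive definite $n\times n$ matrices and $\bar{\mathcal Q}_+^n$ is its closure. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\chi=\sigma_1/\sigma_n$ is the condition number. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Scalar functions act on symmetric matrices through their eigenvalues. For a mapping $T$, the $j$-fold composition is $T^j$ and the derivative at $x$ is $\mathrm dT(x)$. Lipschitz constants of matrix mappings refer to $\|\cdot\|_F$.

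## 2. Information matrices and contraction mappings

Consider the nominal model
$$x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k, \tag{2.1}$$
where $x_k\in\mathbb R^n$ and $v_k$ is normalized white Gaussian noise. Throughout the paper we assume, as in [18], that $BD^T=0$, that $DD^T>0$, that $(A,B)$ is reachable and that $(A,C)$ is observable. We rescale the output so that $DD^T=I$.

Let $N_j=\bigcap_{0\le i<j}\ker CA^i$, with $N_0=\mathbb R^n$. The *observability index* $\nu$ is the least $j$ such that $N_j=\{0\}$. Thus $\nu=1$ if and only if $C$ has rank $n$, while $\nu=n$ for a scalar output. Observability also gives
$$\mu:=\sigma_n(A^TA+C^TC)>0 .$$

The Riccati mapping is
$$r(V)=AVA^T-AVC^T(CVC^T+I)^{-1}CVA^T+BB^T .$$
It preserves the order of $\bar{\mathcal Q}_+^n$, and for $V>0$ it equals $A(V^{-1}+C^TC)^{-1}A^T+BB^T$. For $Y\in\bar{\mathcal Q}^n_+$ we define its information form $h(Y)$ by
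$$z^Th(Y)z=\min\{\,x^TYx+\|Cx\|^2+\|w\|^2\ :\ Ax+Bw=z\,\}. \tag{2.2}$$

Following [18], set $\bar P_j=r^j(BB^T)$. This sequence is nondecreasing, and by reachability it is positive definite for $j\ge n-1$. We fix $q$ with $\bar P_q>0$ and put
$$\beta=\sigma_n(\bar P_q),\qquad \mathcal S=\{Y:\ 0\le Y\le \bar P_q^{-1}\}.$$

**Lemma 2.1.** *The minimizer in (2.2) is unique, and its first component is $x=K(Y)z$ with $K$ continuous on $\bar{\mathcal Q}_+^n$. Moreover:*

1. *$h$ is continuous and order preserving, and $h(V^{-1})=r(V)^{-1}$ for $V>0$;*
2. *$h$ maps $\mathcal S$ into itself with Lipschitz constant at most $\kappa:=\max_{Y\in\mathcal S}\|K(Y)\|^2$;*
3. *$J_j:=h^j(0)$ is singular for $j<\nu$, and $J_\nu>0$.*

*Proof.* Reachability implies that $[A\ B]$ has full row rank. The cost in (2.2) is positive definite on $\ker[A\ B]$: zero cost gives $w=0$ and $Cx=0$, hence $Ax=0$ and $x=0$. The linear optimality conditions are therefore nonsingular, so $K$ and $h$ are rational in $Y$ with no poles on the closed cone. Monotonicity is clear from (2.2), and for $Y>0$ the weighted minimum norm formula gives $h(Y)^{-1}=r(Y^{-1})$.

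Since $h(\bar P_q^{-1})=\bar P_{q+1}^{-1}\le \bar P_q^{-1}$, the compact convex set $\mathcal S$ is invariant. Differentiating the minimum value gives $\mathrm dh(Y)Z=K(Y)^TZK(Y)$, which proves the second claim.

Finally, (2.2) shows that $\ker h(Y)=A(\ker Y\cap\ker C)$, so $\ker J_j=A^jN_j$ by induction. A vector of $N_j$ annihilated by $A^j$ is unobservable, hence zero. Thus $\dim\ker J_j=\dim N_j$. ∎

The constant $\kappa$ has the explicit bound
$$\kappa\le\mu^{-1}\bigl(1+\max\{1,\|B\|\}\,\beta^{-1/2}\bigr)^2. \tag{2.3}$$
Indeed, for $Y\in\mathcal S$ the minimizer satisfies $\|Cx\|^2+\|w\|^2\le\|z\|^2/\beta$, and $(Ax,Cx)=(z,0)+(-Bw,Cx)$.

We also need a standard fact, see [1].

**Lemma 2.2.** *Let $g$ be $\ell$-Lipschitz on an interval containing the eigenvalues of the symmetric matrices $X$ and $X'$. Then $\|g(X)-g(X')\|_F\le\ell\|X-X'\|_F$.*

*Proof.* In terms of orthonormal eigenpairs $(x_i,u_i)$ and $(x_j',u_j')$,
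$$\|g(X)-g(X')\|_F^2=\sum_{i,j}\bigl(g(x_i)-g(x_j')\bigr)^2(u_i^Tu_j')^2 .$$
Compare this with the same identity for $g(x)=x$. ∎

In particular, for smooth $g$ the norm of $\mathrm dg(X)$ is at most the maximum of $|g'|$ between the extreme eigenvalues of $X$.

## 3. Periodicity of the robust Kalman filters

For $0\le s<1/(1-\tau)$, where $1/0=\infty$, define
$$E_\tau(s)=\begin{cases}(1-(1-\tau)s)^{1/(1-\tau)},&0\le\tau<1,\\ e^{-s},&\tau=1,\end{cases}\qquad \psi_\tau(s)=\int_0^s t\,E_\tau(t)^{\tau-2}\,dt .$$
We have $E_\tau'(s)=-E_\tau(s)^\tau$ and $1-s\le E_\tau(s)\le e^{-s}$. The function $\psi_\tau$ is an increasing bijection onto $[0,\infty)$, and $\psi_1(s)=(s-1)e^s+1$.

Given $V_0\in\mathcal Q_+^n$, the robust Kalman filter of [17], [18] is
$$\hat x_{k+1}=A\hat x_k+G_k(y_k-C\hat x_k),\qquad G_k=AV_kC^T(CV_kC^T+I)^{-1}, \tag{3.1}$$
$$P_{k+1}=r(V_k),\qquad V_{k+1}=P_{k+1}E_\tau(\theta_kP_{k+1})^{-1}, \tag{3.2}$$
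where $\theta_k>0$ is the unique solution of
$$\operatorname{tr}\psi_\tau(\theta_kP_{k+1})=c. \tag{3.3}$$
Evaluating the integral shows that the left side of (3.3) is the function $\gamma_\tau(P_{k+1},\theta_k)$ of [18]. With $F_k=A-G_kC$ we also have
$$P_{k+1}=F_kV_kF_k^T+BB^T+G_kG_k^T. \tag{3.4}$$
Since $P_1\ge BB^T$ and $V_k\ge P_k$, induction gives $P_k\ge\bar P_{k-1}$, as in [18, Lemma 4.1]. Hence
$$P_k^{-1},\,V_k^{-1}\in\mathcal S,\qquad k>q. \tag{3.5}$$
Neither (3.4) nor (3.5) depends on how $\theta_k$ is chosen.

It is convenient to measure the uncertainty by the *level*
$$L=\psi_\tau^{-1}(c).$$
We always have $L<1/(1-\tau)$, so a large level requires $\tau$ close to one. Conversely, given $L_0\geq1$, the inequality $L\ge L_0$ holds whenever
$$\tau\ge\tau_0:=1-\frac1{2L_0},\qquad c\ge c_0:=\max_{\tau_0\le t\le1}\psi_t(L_0). \tag{3.6}$$

Let $\mathcal E$ be the mapping which takes $P_{k}^{-1}$ to $V_{k}^{-1}$. Explicitly,
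$$\mathcal E(X)=g_{\theta(X)}(X),\qquad g_\theta(x)=xE_\tau(\theta/x),\qquad \operatorname{tr}\psi_\tau(\theta(X)X^{-1})=c .$$
The next lemma contains the mechanism behind the cycle. At a large level, $\mathcal E$ almost erases a well conditioned information matrix, but it leaves a singular one unchanged.

**Lemma 3.1.** *Let $\Lambda=1+(1+\sqrt n)L$. For $X\in\mathcal Q_+^n$, put $a(X)=1/(\sqrt n\,\chi(X))$. Then:*

1. *$E_\tau(L)X\le\mathcal E(X)\le e^{-a(X)L}X$;*
2. *$\|\mathrm d\mathcal E(X)Z\|_F\le\Lambda e^{-\tau a(X)L}\|Z\|_F$ for every symmetric $Z$;*
3. *setting $\mathcal E(X)=X$ for singular $X$ extends $\mathcal E$ to a $\Lambda$-Lipschitz mapping of $\bar{\mathcal Q}_+^n$.*

*Proof.* Let $x_i$ be the eigenvalues of $X$. Put $\theta=\theta(X)$, $s_i=\theta/x_i$ and $\bar s=\max_is_i$, so that $\psi_\tau(\bar s)\le c\le n\psi_\tau(\bar s)$. The ratio
$$\psi_\tau(s)/s^2=\int_0^1tE_\tau(st)^{\tau-2}dt$$
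is increasing, whence $n\psi_\tau(L/\sqrt n)\le c$. Therefore $L/\sqrt n\le\bar s\le L$, and
$$a(X)L\le s_i\le L\quad\text{for all }i. \tag{3.7}$$
This proves the first claim.

By the implicit function theorem, $\theta(X)$ is real analytic. Write $Z$ in an orthonormal eigenbasis of $X$. Differentiating the constraint gives
$$\mathrm d\theta(X)Z=\frac{\sum_i\psi_\tau'(s_i)s_i^2Z_{ii}}{\sum_i\psi_\tau'(s_i)s_i},$$
so $|\mathrm d\theta(X)Z|\le L\|Z\|_F$. With $s=\theta/x$ we also have
$$\partial_xg_\theta(x)=(1+\tau s)E_\tau(s)^\tau,\qquad \partial_\theta g_\theta(x)=-E_\tau(s)^\tau. \tag{3.8}$$
By (3.7) and Lemma 2.2, the variation of $g_\theta(X)$ at fixed $\theta$ has norm at most $(1+L)e^{-\tau a(X)L}\|Z\|_F$. The variation due to $\theta$ has norm at most $\sqrt nLe^{-\tau a(X)L}\|Z\|_F$. Adding the two proves the second claim.

Thus $\mathcal E$ is $\Lambda$-Lipschitz on the convex set $\mathcal Q_+^n$, and it extends to the closure with the same constant. From $1-s\le E_\tau(s)\le1$ we obtain
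$$\|X-\mathcal E(X)\|\le\theta=\bar s\,\sigma_n(X)\le L\sigma_n(X).$$
Hence the extension fixes every singular matrix. ∎

**Remark 3.1.** By (2.2), $h(tY)\ge t\,h(Y)$ for $0\le t\le1$. Together with the first claim of Lemma 3.1, this gives
$$P_k\le E_\tau(L)^{1-\nu}J_\nu^{-1},\qquad k\ge\nu.$$
The robust filter is therefore bounded for all $\tau$ and $c$. The argument is a comparison with a fading memory filter [13].

**Theorem 3.1.** *Let $\mathcal V\subset\mathcal Q_+^n$ be compact, and let $a=1/(3\sqrt n\,\chi(J_\nu))$. There exists $L_0$, depending on the model and on $\mathcal V$, such that the following holds whenever $L\ge L_0$, and in particular under (3.6).*

1. *The iteration (3.2)–(3.3) has a periodic orbit $P_1^*,\dots,P_\nu^*$ of minimal period $\nu$.*
2. *For every $V_0\in\mathcal V$ and $1\le j\le\nu$, the sequence $P_{1+j+k\nu}$ converges exponentially to $P_j^*$ as $k\to\infty$.*
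3. *If $V^*$ is the least favorable covariance associated with $P_\nu^*$, then*
$$\|(P_j^*)^{-1}-J_j\|_F\le e^{-aL/2}\quad(1\le j\le\nu),\qquad V^*\ge\beta e^{aL}I .$$

*If $\nu=1$, then $L_0$ can be chosen so that $P_k$ converges to $P_1^*$ for every $V_0\in\mathcal Q_+^n$.*

*Proof.* The mapping $T=\mathcal E\circ h$ sends $\mathcal S$ into itself, and $V_{k+1}^{-1}=T(V_k^{-1})$. Put $R_j=h\circ T^{j-1}$, so that $P_{k+j}^{-1}=R_j(V_k^{-1})$. The matrices $J_1,\dots,J_{\nu-1}$ are singular and are thus fixed by $\mathcal E$. Consequently
$$R_j(0)=J_j,\qquad1\le j\le\nu .$$
By Lemmas 2.1 and 3.1, each of these $R_j$ is Lipschitz on $\mathcal S$ with constant $M=((1+\kappa)\Lambda)^\nu$, which is a polynomial in $L$.

Let $\varepsilon=\sigma_n(J_\nu)/2$. For all large $L$ we have
$$L\ge2,\qquad M\max\{\sqrt n/\beta,\,2\Lambda\}\le e^{aL/2},\qquad e^{-aL/2}<\varepsilon. \tag{3.9}$$
The first condition forces $\tau>1/2$. Consider the compact set
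$$\mathcal B=\{Y\in\mathcal S:\ \|Y\|_F\le\varepsilon/M\}.$$
Its image under $R_\nu$ lies in the Frobenius ball of radius $\varepsilon$ about $J_\nu$. This ball is convex, and each of its elements $X$ is positive definite with $\chi(X)\le3\chi(J_\nu)$, that is, $a(X)\ge a$.

We apply Lemma 3.1 to $T^\nu=\mathcal E\circ R_\nu$. For $Y,Y'\in\mathcal B$, it gives with (3.9)
$$0<T^\nu(Y)\le\beta^{-1}e^{-aL}I,\qquad \|T^\nu(Y)\|_F\le e^{-aL/2}/M<\varepsilon/M,$$
$$\|T^\nu(Y)-T^\nu(Y')\|_F\le M\Lambda e^{-aL/2}\|Y-Y'\|_F\le\tfrac12\|Y-Y'\|_F .$$
Thus $T^\nu$ is a strict contraction of $\mathcal B$, and its fixed point $Y^*$ is positive definite. Set $V^*=(Y^*)^{-1}$ and $P_j^*=R_j(Y^*)^{-1}$. The third claim follows from the bounds just obtained, because $\|R_j(Y^*)-R_j(0)\|_F\le M\|Y^*\|_F$.

For $1\le j<\nu$, the third claim implies
$$\sigma_n\bigl((P_j^*)^{-1}\bigr)<\varepsilon<\sigma_n\bigl((P_\nu^*)^{-1}\bigr).$$
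So $P_\nu^*$ occurs only once in every $\nu$ steps, and the minimal period is $\nu$.

As $V_0$ ranges over $\mathcal V$, the matrix $P_1^{-1}=r(V_0)^{-1}$ ranges over a compact subset of $\mathcal Q_+^n$ which does not depend on $\tau$ or $c$. By Lemma 3.1, $V_1^{-1}\le b\,e^{-a'L}I$, with constants $a',b>0$ depending only on that subset. Hence $V_1^{-1}\in\mathcal B$ for large $L$, and the second claim follows.

If $\nu=1$, then $h(\mathcal S)$ lies in the convex set $\{J_1\le X\le\bar P_q^{-1}\}$, on which $\chi$ is bounded. For large $L$, Lemma 3.1 makes $T$ a strict contraction of all of $\mathcal S$. Every trajectory enters $\mathcal S$ by (3.5). ∎

We next identify the estimator which corresponds to the cycle. Stack $y_0,\dots,y_{\nu-1}$ in $\mathbf y$ and $v_0,\dots,v_{\nu-1}$ in $\mathbf v$, and write (2.1) as
$$x_\nu=A^\nu x_0+\mathcal R\mathbf v,\qquad\mathbf y=\mathcal Ox_0+\mathcal N\mathbf v .$$
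The matrix $\mathcal N$ is block triangular with diagonal blocks $D$, so it has full row rank. A predictor $H\mathbf y$ of $x_\nu$ is unbiased for every $x_0$ when $H\mathcal O=A^\nu$. Its error covariance is then
$$\Sigma(H)=(\mathcal R-H\mathcal N)(\mathcal R-H\mathcal N)^T .$$
Unbiased predictors exist because $\mathcal O$ has full column rank. Since $\operatorname{tr}\Sigma$ is a strictly convex quadratic function, exactly one of them, $H_0\mathbf y$, has minimum variance.

**Corollary 3.1.** *Start the robust filter on the cycle with $V_0=V^*$, and write $\hat x_\nu=\Psi\hat x_0+H\mathbf y$. Then $\Psi\to0$ and $H\to H_0$ as $L\to\infty$.*

*Proof.* We have $\Psi=F_{\nu-1}\cdots F_0=A^\nu-H\mathcal O$. Iterating (3.4) and using $V_k\ge P_k$ gives
$$\Psi V^*\Psi^T+\Sigma(H)\le P_\nu^* .$$
The right side tends to $J_\nu^{-1}$, and $V^*\ge\beta e^{aL}I$. Hence $\Psi\to0$ and $H$ stays bounded. Every limit point $\bar H$ is therefore unbiased and satisfies $\Sigma(\bar H)\le J_\nu^{-1}$.

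For any unbiased $H'$, optimality of the Kalman filter with initial covariance $tI$ gives $\Sigma(H')\ge r^\nu(tI)$. Letting $t\to\infty$ yields $\Sigma(H')\ge J_\nu^{-1}$. Thus $\bar H=H_0$. ∎

In the limit, the filter collects observations until they determine the state, produces the least squares prediction, and then forgets them.

**Remark 3.2.** The restriction on $\tau$ must depend on the model. For fixed $\tau<1$, the constant $\Lambda$ is bounded uniformly in $c$. If $\kappa$ is small enough, $T$ is then a strict contraction of $\mathcal S$ for every $c$, and $P_k$ converges by Remark 3.1. Such models exist for every $\nu$. Indeed, if $BB^T=I$, then
$$K(Y)=(Y+A^TA+C^TC)^{-1}A^T. \tag{3.10}$$
Hence $\|AK(Y)\|\le1$, and $\kappa\le\|A^{-1}\|^2$ for invertible $A$. Multiplying $A$ by a large scalar makes $\kappa$ small and leaves $\nu$ unchanged.

## 4. Convergence analysis of the risk sensitive filter with τ = 1

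In this section $\tau=1$ and (3.3) is replaced by $\theta_k=\theta>0$. For $k\geq1$ we then have $V_k=f_\theta(P_k)$ and $V_k^{-1}=g_\theta(P_k^{-1})$, where
$$f_\theta(t)=te^{\theta t},\qquad g_\theta(x)=xe^{-\theta/x}=1/f_\theta(1/x),\qquad g_\theta(0)=0 .$$
The function $g_\theta$ is increasing and satisfies $g_\theta(x)\le x$. It is convex, because $g_\theta''(x)=\theta^2x^{-3}e^{-\theta/x}$.

There is a constant $\omega>0$ such that every trajectory of $z_{j+1}=Az_j+Bw_j$ satisfies
$$\max_{0\le j<\nu}\bigl(\|Cz_j\|^2+\|w_j\|^2\bigr)\ge\omega\max_{0\le j\le\nu}\|z_j\|^2. \tag{4.1}$$
Indeed, both sides are continuous and homogeneous of degree two in $(z_0,w_0,\dots,w_{\nu-1})$, and the left side vanishes only at the origin.

**Proposition 4.1.** *For every $\theta>0$ and every $V_0\in\mathcal Q_+^n$,*
$$\|P_k\|\le f_\theta^{\nu-1}(1/\omega),\qquad k\ge\nu. \tag{4.2}$$
*Moreover, the error dynamics is exponentially stable. For $k\ge\max\{\nu,q+1\}$ and $j\ge1$,*
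$$\|F_{k+j-1}\cdots F_k\|^2\le\beta^{-1}f_\theta^\nu(1/\omega)\,e^{-\theta\beta j}.$$

*Proof.* Let $l=k-\nu$, and let $z_\nu$ be an eigenvector of $P_k$ for its largest eigenvalue. For $j=\nu-1,\dots,0$, let $(z_j,w_j)$ be the minimizer in (2.2) with $Y=V_{l+j}^{-1}$ and $z=z_{j+1}$. Rescale the trajectory so that $\max_j\|z_j\|=1$. The numbers $m_j=z_j^TP_{l+j}^{-1}z_j$, defined for $1\le j\le\nu$, satisfy
$$m_{j+1}=z_j^TV_{l+j}^{-1}z_j+\|Cz_j\|^2+\|w_j\|^2,\qquad 0\le j<\nu .$$
By (4.1), $m_i\ge\omega$ for some $1\le i\le\nu$.

For $1\le j<\nu$, apply Jensen's inequality in an eigenbasis of $P_{l+j}$, placing the remaining mass $1-\|z_j\|^2$ at zero. This gives
$$m_{j+1}\ge z_j^Tg_\theta(P_{l+j}^{-1})z_j\ge g_\theta(m_j).$$
Therefore
$$1/\|P_k\|\ge m_\nu\ge g_\theta^{\nu-i}(\omega)\ge g_\theta^{\nu-1}(\omega),$$
which is (4.2).

By (3.4) and (3.5),
$$F_kV_kF_k^T\le P_{k+1}\le e^{-\theta\beta}V_{k+1},\qquad k\ge q. \tag{4.3}$$
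To conclude, iterate (4.3) and use $\beta I\le V_k\le f_\theta^\nu(1/\omega)I$. ∎

The last step is the usual way of deducing stability from covariance inflation, see for instance [11].

**Theorem 4.1.** *Let $\tau=1$ and assume that*
$$\xi(\theta):=\kappa\,(1+\theta\beta)\,e^{-\theta\beta}<1. \tag{4.4}$$
*This holds for all sufficiently large $\theta$, and for all $\theta>0$ if $\kappa\le1$. Then the risk sensitive iteration has a unique fixed point $P(\theta)\in\mathcal Q_+^n$, and $P_k\to P(\theta)$ exponentially for every $V_0\in\mathcal Q_+^n$. The limit gain $G$ satisfies $\rho(A-GC)\le e^{-\theta\beta/2}$. With $p_0=\operatorname{rank}C$,*
$$(\mu f_\theta)^{\lceil n/p_0\rceil-1}(\beta)\ \le\ \|P(\theta)\|\ \le\ f_\theta^{\nu-1}(1/\omega), \tag{4.5}$$
*where the exponents denote composition.*

*Proof.* The eigenvalues of the matrices in $\mathcal S$ lie in $[0,1/\beta]$. On this interval, (3.8) gives $0\le g_\theta'\le(1+\theta\beta)e^{-\theta\beta}$. By Lemmas 2.1 and 2.2, $h\circ g_\theta$ maps $\mathcal S$ into itself with Lipschitz constant at most $\xi(\theta)$. In view of (3.5), every sequence $P_k^{-1}$ converges exponentially to its unique fixed point. This fixed point is positive definite by (4.2), which also gives the upper bound in (4.5). The bound on $\rho(A-GC)$ follows by passing to the limit in (4.3).

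For the lower bound, write $P=P(\theta)$ and take $p_0<i\le n$. Let $U$ be spanned by orthonormal eigenvectors for the $i$ largest eigenvalues of $P$. For $x\in U\cap\ker C$ we have $\|Ax\|^2\ge\mu\|x\|^2$. Using $(x,0)$ as a trial point in (2.2) gives
$$(Ax)^TP^{-1}(Ax)\le x^Tf_\theta(P)^{-1}x\le\frac{\|Ax\|^2}{\mu f_\theta(\sigma_i(P))}.$$
The subspace $A(U\cap\ker C)$ has dimension at least $i-p_0$. The Courant-Fischer theorem thus yields
$$\sigma_{i-p_0}(P)\ge\mu f_\theta(\sigma_i(P)). \tag{4.6}$$
Starting from $\sigma_n(P)\ge\beta$, we apply (4.6) $\lceil n/p_0\rceil-1$ times. ∎

Condition (4.4) can be checked directly by means of (2.3). For a scalar output, the two sides of (4.5) involve the same number $n-1$ of compositions. The steady state covariance is then a tower of exponentials of height $n-1$: if $n\ge2$, its $(n-1)$-fold iterated logarithm in norm lies between two positive multiples of $\theta$ for large $\theta$. The gain nevertheless has a finite limit as $\theta\to\infty$. It tends to the deadbeat gain, because $G$ is an affine function of the coefficients of the characteristic polynomial of $A-GC$.

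## 5. Instability of the robust steady state

Theorem 3.1 does not exclude a stable steady state whose basin avoids $\mathcal V$. We now exclude it for $\tau=1$, using two lemmas.

The first is known when the Jacobian is everywhere nonsingular, see [7]. That assumption can fail here, for example when $A$ is singular, so we use analyticity in its place.

**Lemma 5.1.** *Let $T$ be a real analytic mapping of a connected open subset of $\mathbb R^d$ into itself. Let $x_*$ be a fixed point with $\rho(\mathrm dT(x_*))>1$. Then the points whose orbits converge to $x_*$ form a Lebesgue null set.*

*Proof.* Put $N=\mathrm dT(x_*)$. Choose $1<b_1<b_2<\rho(N)$ so that no eigenvalue of $N$ has modulus in $[b_1,b_2]$. Decompose each vector as $v=v_u+v_s$ along the two resulting spectral subspaces. Choose norms such that
$$|Nv_u|\ge b_2|v_u|,\qquad|Nv_s|\le b_1|v_s|,\qquad|v|=\max\{|v_u|,|v_s|\}.$$
Fix $0<\delta<(b_2-b_1)/2$. Every matrix within distance $\delta$ of $N$ in the induced norm maps the nonempty open cone $\mathcal C=\{|v_s|<|v_u|\}$ into itself. It also expands the vectors of $\mathcal C$ by a factor of at least $b_2-\delta>1$.

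Take a closed ball about $x_*$ on which $\mathrm dT$ is within $\delta$ of $N$, and let $W$ be the set of points whose forward orbits stay in this ball. Then
$$y-y'\notin\mathcal C\qquad\text{for all }y,y'\in W. \tag{5.1}$$
Otherwise, averaging $\mathrm dT$ along segments would show that $|T^j(y)-T^j(y')|\to\infty$.

The basin of $x_*$ lies in the increasing union of the sets $T^{-m}(W)$. Suppose that one of them has positive measure. The maximal rank of $\mathrm dT^j$ is nonincreasing in $j$, so we may take $m$ large enough that it has a constant value $\varrho$ for $j\ge m$. A real analytic function on a connected open set is either identically zero or has a null zero set [12]. Applying this to a minor shows that $\mathrm dT^{2m}$ has rank $\varrho$ almost everywhere.

Choose a density point $x$ of $T^{-m}(W)$ which belongs to this set and at which $\mathrm dT^{2m}$ has rank $\varrho$. Put $y=T^m(x)\in W$. Since
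$$\mathrm dT^{2m}(x)=\mathrm dT^m(y)\,\mathrm dT^m(x),\qquad\operatorname{rank}\mathrm dT^m(y)\le\varrho,$$
the matrices $\mathrm dT^{2m}(x)$ and $\mathrm dT^m(y)$ have the same range. The second one preserves $\mathcal C$, so $\mathrm dT^{2m}(x)v\in\mathcal C$ for some unit vector $v$.

Because $x$ is a density point, there are points $x_i\to x$ in $T^{-m}(W)$ with $(x_i-x)/|x_i-x|\to v$. For large $i$ we get $T^{2m}(x_i)-T^{2m}(x)\in\mathcal C$, which contradicts (5.1). ∎

From now on $\tau=1$. Define
$$\mathcal F(X,\theta)=h(g_\theta(X)),\qquad\gamma(X,\theta)=\operatorname{tr}\psi_1(\theta X^{-1}).$$
For $\theta$ satisfying (4.4), put $X(\theta)=P(\theta)^{-1}$. Subscripts on $\mathcal F$ and $\gamma$ denote partial derivatives at $(X(\theta),\theta)$.

The derivative bounds of Section 2 show that $\mathcal F_X$ has norm at most $\xi(\theta)<1$. By the implicit function theorem and uniqueness, $X(\theta)$ is analytic, with $X'=(I-\mathcal F_X)^{-1}\mathcal F_\theta$. The matrix $P(\theta)$ is a steady state of the robust filter with tolerance
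$$\Gamma(\theta)=\gamma(X(\theta),\theta).$$

To control $\Gamma'$ we use Wilkie's theorem [15], which states that the ordered real field with the exponential function is o-minimal. By the monotonicity theorem [3, Chapter 3], this has the following consequence. Suppose that the graph of a real function on a half-line is defined by a first order formula in $+$, $\times$, $<$, $\exp$ and real constants. Then the function is eventually monotone, and so it has a limit in $[-\infty,+\infty]$.

**Lemma 5.2.** *If $\nu\ge2$, then $\eta(\theta):=\Gamma'(\theta)/\gamma_\theta\to+\infty$ as $\theta\to\infty$.*

*Proof.* The relation $P=P(\theta)$ says that there exist an orthogonal matrix $U$ and numbers $t_i>0$ such that
$$P=U\operatorname{diag}(t_i)U^T=r\bigl(U\operatorname{diag}(t_ie^{\theta t_i})U^T\bigr).$$
This is a formula of the required kind. With $s_i=\theta t_i$ we have
$$\Gamma=\sum_i\psi_1(s_i),\qquad\theta\gamma_\theta=\sum_is_i^2e^{s_i}.$$
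Derivatives are also defined by first order formulas, so $\eta$ has a limit. If that limit is not $+\infty$, then eventually $\eta\le\eta_0$ for some constant $\eta_0>0$.

Let $s=\theta\|P(\theta)\|$, which is at least $2$ for large $\theta$. Then $\Gamma\ge\frac12se^s\ge e^s$, and hence
$$\theta\gamma_\theta\le ns^2e^s\le2n\,\Gamma\log\Gamma .$$
It follows that $(\log\log\Gamma)'\le2n\eta_0/\theta$. Integrating gives $s\le\log\Gamma=O(\theta^{2n\eta_0})$.

On the other hand, $\nu\ge2$ means $p_0<n$. Taking $i=n$ in (4.6) gives $s\ge\theta\mu\beta e^{\theta\beta}$, a contradiction. ∎

**Theorem 5.1.** *Let $\tau=1$ and $\nu\ge2$. There exists $c_1$, depending only on the model, such that for every $c>c_1$:*

1. *the iteration (3.2)–(3.3) has exactly one fixed point in $\mathcal Q_+^n$;*
2. *the spectral radius of its Jacobian at this point exceeds one, and it tends to infinity with $c$;*
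3. *the set of $V_0\in\mathcal Q_+^n$ for which $P_k$ converges has Lebesgue measure zero.*

*Proof.* Take $c=\Gamma(\theta)$ and let $d=n(n+1)/2$. The Jacobian of the robust mapping $h\circ\mathcal E$ at $X(\theta)$ is
$$\mathcal M=\mathcal F_X-\mathcal F_\theta\gamma_X/\gamma_\theta .$$
The determinant formula for a rank one perturbation gives
$$\det(I-\mathcal M)=\det(I-\mathcal F_X)\Bigl(1+\frac{\gamma_XX'}{\gamma_\theta}\Bigr)=\det(I-\mathcal F_X)\,\eta(\theta).$$
As $\theta\to\infty$, the first factor tends to one because $\xi(\theta)\to0$. The second tends to infinity by Lemma 5.2. Since $|\det(I-\mathcal M)|\le(1+\rho(\mathcal M))^d$, we obtain $\rho(\mathcal M)\to\infty$.

Choose $\theta_1$ so that $\xi<1$, $\eta>0$ and $\rho(\mathcal M)>1$ on $[\theta_1,\infty)$. On this interval $\Gamma$ is strictly increasing, and it is unbounded because $\Gamma(\theta)\ge\psi_1(\theta\beta)$. Set
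$$c_1=n\,\psi_1\bigl(\theta_1f_{\theta_1}^{\nu-1}(1/\omega)\bigr)\ge\Gamma(\theta_1).$$
A fixed point of the robust iteration with multiplier $\theta$ is also a fixed point of the risk sensitive iteration with parameter $\theta$. If $\theta\le\theta_1$, then (4.2) forces $c\le c_1$. For $c>c_1$, the fixed points are therefore exactly the matrices $P(\theta)$ with $\theta>\theta_1$ and $\Gamma(\theta)=c$. There is one such $\theta$, and it tends to infinity with $c$. This proves the first two claims.

If $P_k$ converges, its limit is at least $\bar P_q$, so by continuity it is the fixed point. Then $V_k^{-1}$ converges to the corresponding fixed point of the analytic mapping $T=\mathcal E\circ h$ of $\mathcal Q_+^n$. The Jacobians of $\mathcal E\circ h$ and $h\circ\mathcal E$ at their fixed points have the same eigenvalues. Lemma 5.1 now gives the third claim, because matrix inversion preserves null sets. ∎

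Theorems 3.1 and 5.1 settle the convergence question for $\tau=1$ and large tolerance. The covariance converges from every initial condition if $\operatorname{rank}C=n$, and from almost none otherwise.

## 6. Examples

**The model of [10], [18].** Let
$$A=\begin{bmatrix}0.1&1\\0&1.2\end{bmatrix},\qquad BB^T=I,\qquad C=\begin{bmatrix}1&-1\end{bmatrix},\qquad DD^T=1 .$$
With the constants reported in [18, Section 5], the condition of [18, Theorem 6.1] for the risk sensitive filter with $\tau=1$ allows $\theta$ up to about $1.3\cdot10^{-3}$. We show that this filter converges for *every* $\theta>0$.

Take $q=0$, so that $\mathcal S=\{0\le Y\le I\}$. Put $\Omega=A^TA+C^TC$ and $Z_\pm=\frac12\bigl(\Omega^{-1}\pm(\Omega+I)^{-1}\bigr)$, where
$$\Omega^{-1}=\frac1{2.6644}\begin{bmatrix}3.44&0.9\\0.9&1.01\end{bmatrix},\qquad(\Omega+I)^{-1}=\frac1{8.1144}\begin{bmatrix}4.44&0.9\\0.9&2.01\end{bmatrix}.$$
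For $Y\in\mathcal S$, the matrix $(Y+\Omega)^{-1}$ lies between $Z_+-Z_-$ and $Z_++Z_-$. It therefore equals $Z_++Z_-^{1/2}UZ_-^{1/2}$ for some $U$ with $\|U\|\le1$. By (3.10),
$$\|K(Y)\|\le\|Z_+A^T\|_F+\sqrt{\operatorname{tr}Z_-\cdot\operatorname{tr}(AZ_-A^T)}\le0.654+\sqrt{0.438\cdot0.187}<0.95 .$$
Hence $\kappa<1$, and Theorem 4.1 applies for all $\theta>0$.

This model has $\nu=2$. For large $c$, the robust filter with $\tau=1$ thus has an attracting cycle of period two, and its gain oscillates as well. Indeed, as $c\to\infty$, each of the two least favorable covariances on the cycle is dominated by one diverging eigenvalue. If $u$ is the limiting eigenvector and $Cu\neq0$, the gain tends to $Au/(Cu)$. At one phase, $u=[11\ \ 12]^T$ spans $\ker J_1$. At the other, $u$ is the leading eigenvector of
$$J_2^{-1}=\begin{bmatrix}495.0024&540.3408\\540.3408&592.0336\end{bmatrix}.$$
The two limit gains are $-[13.1\ \ 14.4]^T$ and approximately $-[12.73\ \ 13.99]^T$. Since $\chi(J_2)\approx10^3$, the tolerance required by (3.9) is far beyond the values used in practice.

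**Instability at a moderate tolerance.** Let $\tau=1$ and
$$A=\begin{bmatrix}0&0\\ \alpha&0\end{bmatrix},\qquad BB^T=\operatorname{diag}(1,0),\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$
For $k\ge1$ we have $P_k=\operatorname{diag}(1,t_k)$, where
$$t_{k+1}=\alpha^2e^{\theta_{k-1}},\qquad\psi_1(\theta_{k-1})+\psi_1(\theta_{k-1}t_k)=c .$$
This scalar mapping is decreasing, so it has a single fixed point $t$. If $\theta$ is the corresponding multiplier, the derivative at $t$ is $-\theta/(1+t^{-2}e^{\theta(1-t)})$.

Take $\alpha^2=\frac32e^{-4/3}$ and $c=\psi_1(4/3)+\psi_1(2)\approx10.65$. Then $t=3/2$, $\theta=4/3$, and the derivative is about $-1.09$. By Lemma 5.1, almost no trajectory converges. Here $G_k=0$ for $k\ge1$, so an oscillation of the covariance does not always appear in the gain.

**Condition (4.4) cannot be dropped.** Let $n=1$, $A=1/2$, $BB^T=1$, $C=1/20$ and $\theta=1/4$. The risk sensitive mapping with $\tau=1$ is
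$$\varphi(t)=1+\Bigl(\frac{4e^{-t/4}}{t}+\frac1{100}\Bigr)^{-1}.$$
It satisfies $\varphi(1)>1$, $\varphi(2)<2$, $\varphi(20)>20$ and $\varphi(101)<101$, so it has at least three fixed points. By Theorem 4.1, global convergence is restored by *increasing* $\theta$ sufficiently.

## 7. Conclusions

We have described the large uncertainty behavior of the robust filters with $\tau$ near one and of the risk sensitive filter with $\tau=1$, for reachable and observable models. With a fixed large multiplier, the iteration is a strict contraction on a set of information matrices which every trajectory enters. With a fixed large tolerance, the multiplier reacts to the conditioning of the covariance, and this creates an attracting cycle whose period is the observability index. For $\tau=1$ and $\nu\geq2$, the same feedback destabilizes the only steady state.

We have not proved that, at a fixed large tolerance, the cycle attracts almost every initial condition. Moreover, the proof of Theorem 5.1 gives no explicit value for $c_1$. Both problems remain open.
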